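# Optimal inference for every trained quantum kernel model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum kernel model with coefficients $\alpha$ can be evaluated to precision $\varepsilon$ with $\mathcal O(\|\alpha\|_1/\varepsilon)$ queries, which is optimal in the worst case. A deployed model, however, has a fixed training set that can be studied in advance. We determine the cost of inference for each individual model after classical preprocessing. The best error achievable with $T$ queries is an explicit modulus of continuity, computed from $\alpha$ and the Gram matrix of the $N$ training states. This holds up to a factor $\mathcal O(\sqrt{\log N})$ at every budget and coherent depth, and up to a universal constant at high precision. The lower bound allows exponentially many bits of advice about the training circuits. One consequence is that deleting a training point with coefficient zero can slow down inference by an arbitrarily large factor. We also show that the kernel matrix measured in training suffices for inference with $\mathcal O((G+n)\|\alpha\|_1/\varepsilon)$ gates, where the feature map has $G$ gates on $n$ qubits. The optimal worst-case query count is thus attainable with no dependence on $N$ in the gate count.

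## 1 Introduction

A quantum kernel model predicts by evaluating $f_\alpha(x)=\sum_{i=1}^N\alpha_i|\langle\phi(x_i)|\phi(x)\rangle|^2$, and the cost of doing so is paid on every new input. Gil-Fuster, Shin, Jerbi, Eisert and Kramer [1] showed that $\mathcal O(\|\alpha\|_1/\varepsilon)$ queries suffice. Each of these queries runs all $N$ training circuits, so their best gate count, $\tilde{\mathcal O}(G\|\alpha\|_{2/3}/\varepsilon)$, comes from a different algorithm. Their matching query lower bound hides the answer in the circuit of one training point.

In that analysis, the training set is new to the algorithm at every prediction. In practice it is fixed, and training has already measured its pairwise overlaps. We therefore ask: **what does inference cost for the model that was actually trained, if we may remember classical information about its training set?**

The answer is a geometric quantity. Let $\mathcal M=\sum_i\alpha_i|\phi(x_i)\rangle\langle\phi(x_i)|$. The optimal error with $T$ queries is essentially the largest value of $\|\mathcal Mv\|$ over vectors $v$ in the unit ball whose overlap with every training state is at most $1/T$ (Theorem 3). Knowing the Gram matrix is enough to attain this error, and further classical information does essentially no better. Remembering the kernel matrix also removes $N$ from the gate count (Theorem 6).

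## 2 Preliminaries

### 2.1 Problem set-up and notation

Write $\phi_i=U(x_i)|0\rangle$ for the $n$-qubit training states, $P_i=|\phi_i\rangle\langle\phi_i|$, and $\psi=U(x)|0\rangle$. Then $\mathcal M=\sum_i\alpha_iP_i$ and $f_\alpha(x)=\langle\psi|\mathcal M|\psi\rangle$. Let $\mathcal K$ be the span of the $\phi_i$. Unmarked norms are Euclidean or operator norms, and we assume $\mathcal M\neq0$.

**Definition 1 (Trained model).** A *model* is a pair $(\alpha,\Gamma)$, where $\alpha\in\mathbb R^N$ and $\Gamma$ is a Gram matrix of $N$ unit vectors. A *realization* is a choice of unitaries $U(x_i)$ with $\langle\phi_i|\phi_j\rangle=\Gamma_{ij}$. The *kernel matrix* is $K_{ij}=|\Gamma_{ij}|^2$. The smallest nonzero eigenvalue of $\Gamma$ is denoted by $\lambda$.

We use the oracles of [1], with their inverses and controlled versions. These are the single-input oracle $U(\cdot)$, which costs $G$ gates, and the training-set oracle $O^\dagger(S)=\sum_iU^\dagger(x_i)\otimes|i\rangle\langle i|$.

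**Definition 2 (Inference scheme).** An *$(m,d,b)$-scheme* may depend arbitrarily on the model, and has two stages.

- The *offline stage* sees a complete description of the realization. It outputs $b$ classical bits, possibly at random.
- The *online stage* receives these bits and performs at most $m$ adaptively chosen runs. Each run makes at most $d$ queries to $U(x)$ and at most $d$ to $O^\dagger(S)$, then measures and discards all qubits.

The scheme has error $\varepsilon$ if, for every realization and every unitary $U(x)$, its output is within $\varepsilon$ of $f_\alpha(x)$ with probability at least $2/3$. Let $\varepsilon^\star$ be the infimum of achievable errors. We call $T=d\sqrt m$ the *budget*.

Sampling is the case $d=1$, and fully coherent inference is the case $m=1$. Any auxiliary input that a scheme wishes to query is included in the training set with coefficient zero.

**Definition 3 (Modulus).** For $\delta>0$, set

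$$\omega(\delta)=\max\{\|\mathcal Mv\| : v\in\mathcal K,\ \|v\|\le1,\ |\langle\phi_i|v\rangle|\le\delta\text{ for all }i\},$$

$$\Lambda=\max\{\|\mathcal Mv\| : v\in\mathcal K,\ |\langle\phi_i|v\rangle|\le1\text{ for all }i\}.$$

Both depend only on the model. The function $\omega$ is nondecreasing, satisfies $\omega(c\delta)\le c\,\omega(\delta)$ for $c\ge1$, and is at least $\delta\|\mathcal M\|$ for $\delta\le1$.

### 2.2 Mean estimation

Our observables can have large norm but small second moment, so we use the following tool.

**Lemma 1 (Mean estimation).** *Let $Y$ be a known observable, and let a circuit prepare a state $s$ with $\|Ys\|\le\sigma$ for a known $\sigma$. Then $\langle s|Y|s\rangle$ can be estimated to error $\mathcal O(\sigma/(d\sqrt m))$, with probability $0.99$, by $m$ runs that each use the circuit or its inverse, possibly controlled, at most $d$ times.*

The case $d=1$ is Chebyshev's inequality, and the case $m=1$ is due to Kothari and O'Donnell [2]. Appendix A covers the intermediate depths.

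### 2.3 Related work

The closest work is [1]. It leaves open both the tight rate for general $N$ and the possibility of a gate cost sublinear in $N$. Nakayama et al. [3] diagonalize $\mathcal M$ offline in order to compile a surrogate circuit, which requires structure beyond black-box access.

Estimators that exploit small variance or prior knowledge [2, 4, 5] can improve on a one-norm bound for a given decomposition of an observable. Corollary 5 shows that applying a variance-sensitive estimator to the circuit of [1] can remain arbitrarily far from optimal. Ambainis, Gilyén and Kokainis [6] give tight depth trade-offs for amplitude estimation. We know of no earlier bound that is tight for each trained model.

Several of our ingredients are borrowed. Moduli of continuity govern minimax estimation in classical statistics [7], and our semidefinite relaxation is of the type studied in [8]. The lower bound combines the hybrid argument [9] with the idea of defeating classical advice by a random direction [10].

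For the gate count we use the Gram–Schmidt walk [11]. Discrepancy methods are known to shorten kernel sums to about $1/\varepsilon$ terms [12, 13]. We also use phase accumulation from distributed sensing [14], repeat-until-success circuits [15], and robust phase estimation [16].

## 3 Results

### 3.1 An observable adapted to the model

The all-at-once circuit of [1] prepares, apart from a sign qubit, the state

$$|s\rangle=\sum_i\sqrt{p_i}\;U^\dagger(x_i)|\psi\rangle\otimes|i\rangle. \tag{1}$$

It takes $p_i\propto|\alpha_i|$ and measures an observable that is diagonal in $i$. We keep the circuit and choose both the distribution and the measurement basis from the Gram matrix. The choice is made by the semidefinite program

$$\bar\omega(\delta)^2=\min\Big\{w_0+\delta^2\sum_{i=1}^Nw_i\ :\ \mathcal M^2\preceq w_0I+\sum_{i=1}^Nw_iP_i,\quad w_0,\dots,w_N\ge0\Big\}. \tag{2}$$

The constraint can be restricted to $\mathcal K$, so it has dimension at most $N$.

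**Lemma 2 (Adapted observable).** *Let $w$ be feasible for (2), with $W=\sum_{i\ge1}w_i>0$, and set $p_i=w_i/W$. There is a Hermitian $N\times N$ matrix $H$, computable from $(\alpha,\Gamma,w)$, such that $Y=|0\rangle\langle0|\otimes H$ satisfies, for every $\psi$,*

$$|\langle s|Y|s\rangle-f_\alpha(x)|\le\sqrt{8w_0},\qquad\|Ys\|\le\sqrt{2W}.$$

*Proof.* Put $B=\sum_iw_iP_i$ and $A=\sum_i\sqrt{p_i}\,|i\rangle\langle\phi_i|$. Then $A^\dagger A=B/W$ and $(\langle0|\otimes I)s=A\psi$.

Let $\Pi$ project onto the eigenvectors of $B$ with eigenvalue greater than $w_0$. Feasibility gives

$$\Pi\mathcal M^2\Pi\preceq2\,\Pi B\Pi,\qquad\|\mathcal M(I-\Pi)\|^2\le2w_0.$$

Define $L=WB^{-1}\Pi A^\dagger$, with the inverse taken on the range of $\Pi$, and set $H=L^\dagger\mathcal ML$. Applying a common isometry to the $\phi_i$ leaves $H$ unchanged, so $H$ is determined by $(\alpha,\Gamma,w)$.

Since $LA=\Pi$, the mean of $Y$ is $\langle\psi|\Pi\mathcal M\Pi|\psi\rangle$. Its bias is at most $\|\mathcal M-\Pi\mathcal M\Pi\|\le2\sqrt{2w_0}$. Also $L=\Pi L$, and $AL$ is an orthogonal projector. Hence

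$$\|Ys\|^2\le\|HA\|^2=\|L^\dagger\mathcal M\Pi\|^2\le\|L^\dagger\mathcal M^2L\|\le2\|L^\dagger BL\|=2W\|AL\|^2\le2W.\qquad\square$$

Measuring $H$ requires a fixed change of basis on the index register, which takes $\mathcal O(N^2)$ one- and two-qubit gates and no queries.

### 3.2 Query complexity of every model

**Theorem 3 (Optimal error of inference).** *There are a universal constant $C$ and a fixed polynomial $q$ such that the following hold for every model and all $m,d\ge1$ and $b\ge0$, with $T=d\sqrt m$.*

1. *At every budget, $\ \varepsilon^\star\le C\,\bar\omega(1/T)\le2C\sqrt{1+\ln N}\;\omega(1/T)$.*
2. *If $T\ge q(N)/\lambda$, then $\ \omega(1/T)=\Lambda/T$ and $\ \varepsilon^\star\le C\,\omega(1/T)$.*
3. *If $2^n\ge N+C(b+1)T^2$, then $\ \varepsilon^\star\ge\omega(1/T)/25$.*

*The upper bounds use no advice beyond $(\alpha,\Gamma)$.*

*Proof sketch.* Part 1 applies Lemma 1 to the adapted observable and rounds the dual of (2). Part 2 linearizes $f_\alpha$ around a coarse estimate of the test state. Appendix B proves both, and shows that inverse-polynomial precision in $\Gamma$ suffices for the bound by $\omega$ in Part 1. Appendix D proves Part 3. $\square$

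**Corollary 4 (High-precision rates).** *Fix a model. For all sufficiently small $\varepsilon$, and $n$ large enough for Theorem 3(3) to apply, the query complexity is as follows. The constants in the second row are universal.*

| | Sampling | Coherent |
|---|---|---|
| Upper bound of [1] | $\mathcal O(\lVert\alpha\rVert_1^2/\varepsilon^2)$ | $\mathcal O(\lVert\alpha\rVert_1/\varepsilon)$ |
| Every model | $\Theta(\Lambda^2/\varepsilon^2)$ | $\Theta(\Lambda/\varepsilon)$ |
| $\Gamma$ invertible, $\lVert\Gamma\rVert=\mathcal O(1)$ | $\Theta(\lVert\alpha\rVert_2^2/\varepsilon^2)$ | $\Theta(\lVert\alpha\rVert_2/\varepsilon)$ |

*If $\Gamma$ is invertible, then*

$$\Lambda^2=\max_{|z_i|\le1}\sum_{i,j}\bar z_iz_j\,\alpha_i\alpha_j\Gamma_{ij}\ \ge\ \|\alpha\|_2^2 .$$

*For every model and every budget, $\varepsilon^\star\le C\min\{\|\alpha\|_1,\|\Gamma\|^{1/2}\|\alpha\|_2\}/T$.*

*Proof.* The second row follows from Parts 2 and 3 and the monotonicity of $\omega$. If $\Gamma$ is invertible, the overlaps $z_i=\langle\phi_i|v\rangle$ can be prescribed freely, and $\mathcal Mv=\sum_iz_i\alpha_i\phi_i$. This gives the formula for $\Lambda$, and averaging over random signs gives the inequality.

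For any model,

$$\|\mathcal Mv\|^2\le\|\alpha\|_1\sum_i|\alpha_i||z_i|^2\qquad\text{and}\qquad\|\mathcal Mv\|^2\le\|\Gamma\|\sum_i\alpha_i^2|z_i|^2 .$$

These inequalities bound $\Lambda$ and supply feasible points of (2) with $w_0=0$. $\square$

The modulus involves every training state, including those with coefficient zero. Such points are customarily discarded after training, which can be costly.

**Corollary 5 (Non-support vectors accelerate inference).** *For every $0<\gamma\le1/\sqrt2$ there is a hard-margin support vector machine with three training points and $\alpha=(\gamma^{-2},-\gamma^{-2},0)$ with the following property. For $\varepsilon\le1/(30\gamma)$ and large $n$, coherent inference takes $\Theta(1/(\gamma\varepsilon))$ queries. Once the third point is deleted, it takes $\Theta(1/(\gamma^2\varepsilon))$ queries.*

*Proof.* Write $\gamma=\sin2\theta$ with $0<\theta\le\pi/8$. For orthonormal $e_1,e_2$, take $\phi_\pm=\cos\theta\,e_1\pm\sin\theta\,e_2$ with labels $\pm1$, and $\phi_3=(e_1+e_2)/\sqrt2$ with label $+1$.

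Let $X=|e_1\rangle\langle e_2|+|e_2\rangle\langle e_1|$, so that $P_+-P_-=\gamma X$. The first two margin constraints imply $\operatorname{Tr}(\mathcal MX)\ge2/\gamma$. The solution of least Hilbert–Schmidt norm to this inequality is $\mathcal M=X/\gamma$. It satisfies all three constraints, so it is the trained model.

With three points, $P_-+P_3\succeq I/4$ on $\mathcal K$. Taking $w_-=w_3=4/\gamma^2$ and all other weights zero gives $\delta/\gamma\le\omega(\delta)\le\bar\omega(\delta)\le\sqrt8\,\delta/\gamma$ for $\delta\le1$.

With two points, $v=\min\{1,\delta/\gamma\}\,e_2$ is feasible in Definition 3, because $\sin\theta\le\gamma$. Thus $\omega(\delta)\ge\min\{1/\gamma,\delta/\gamma^2\}$. Now apply Theorem 3 and Corollary 4. $\square$

At $\psi=\phi_3$, the all-at-once measurement of [1] has standard deviation $\Theta(\gamma^{-2})$. The gain here therefore comes from changing the observable.

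### 3.3 Resource estimates

A training-set query costs $\tilde{\mathcal O}(NG)$ gates. With the kernel matrix in hand, the worst-case query count can be attained without this oracle.

**Theorem 6 (Gate count independent of $N$).** *Suppose $\alpha$ is known, and $K$ is known to entrywise error $1/(2N)$. For $0<\varepsilon\le\|\alpha\|_1$, one can estimate $f_\alpha(x)$ to error $\varepsilon$, with probability at least $2/3$, using*

$$\mathcal O\!\left(\frac{\|\alpha\|_1}{\varepsilon}\right)\text{ single-input queries}\qquad\text{and}\qquad\mathcal O\!\left(\frac{(G+n)\|\alpha\|_1}{\varepsilon}\right)\text{ gates}.$$

*All queries are uncontrolled, and all other gates are Clifford or Toffoli gates. The algorithm uses mid-circuit measurements and $\mathcal O(n\log(2\|\alpha\|_1/\varepsilon))$ qubits. Its classical preparation takes $\operatorname{poly}(N,\log(2\|\alpha\|_1/\varepsilon))$ arithmetic operations and does not depend on $x$.*

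*Proof sketch.* A short circuit adds exactly $2\arctan(2^{-9}(k/2)^j)$ to the phase of one qubit, where $k$ is a kernel value. We expand $k$ in these functions and round the coefficients to integers, which tell us how often to apply each circuit. The kernel matrix lets us correlate the roundings so that their total error is a small constant, however many terms there are. Phase estimation then reads out $f_\alpha(x)$. Appendix C gives the full proof. $\square$

**Remark (Comparison).** Take $|\alpha_i|=1/N$ and $n=\mathcal O(G)$. The best gate counts among the algorithms of [1] are $\tilde{\mathcal O}(G\sqrt N/\varepsilon)$ for $N\le\varepsilon^{-2}$, and $\mathcal O(G/\varepsilon^2)$ beyond. Theorem 6 gives $\mathcal O(G/\varepsilon)$.

Its query count is optimal in the worst case over $\Gamma$. Indeed, the states $\phi_i=(e_1+\operatorname{sign}(\alpha_i)e_2)/\sqrt2$ have $\|\mathcal M\|\ge\|\alpha\|_1/2$, and Theorem 3(3) applies.

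**Remark (Preprocessing is necessary).** Let $\alpha_i=1/N$ with $N\gg\varepsilon^{-2}$, and let $U(x)=I$. Choose each $U(x_i)$ to be the identity or a bit flip by tossing an independent coin of bias $\frac12\pm2\varepsilon$. Inference determines the sign of the bias, while a query at a classically chosen input reveals at most one coin. Without prior information, $\Omega(\varepsilon^{-2})$ such queries are therefore needed.

### 3.4 Matching lower bound

To prove Theorem 3(3), we take a vector $v$ attaining $\omega(1/T)$ and tilt that direction of $\mathcal K$ toward a random direction $e\perp\mathcal K$. The Gram matrix is unchanged, and each training state moves by only $\mathcal O(1/T)$. Yet the predictions on two test states $(u\pm e)/\sqrt2$ now differ by order $\omega(1/T)$.

The online stage cannot detect the tilt. It also cannot use its advice to recognize the sign of $e$ in the test state, by concentration of measure. Appendix D gives the details, and shows that the factor $\sqrt{\log N}$ cannot be removed from Part 1.

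## 4 Discussion

The cost of inference is determined by how well the training states cover the directions on which $\mathcal M$ acts. Two models with the same coefficients, or even the same prediction function, can have very different costs. Program (2) quantifies this before deployment, and its weights indicate which training points or unlabeled inputs are worth retaining.

Our lower bounds concern black-box feature maps, classical memory, and the worst case over all test states. A feature map of known structure, or a restricted test distribution, may permit faster inference.

Two questions remain open. One is to find a formula that is tight up to constants at every budget. The other is to characterize the single-input query complexity of each model, since Theorem 6 is optimal only in the worst case over $\Gamma$.

## References

[1] E. Gil-Fuster, S. Shin, S. Jerbi, J. Eisert, M. J. Kramer. Optimal algorithmic complexity of inference in quantum kernel methods. arXiv:2604.15214.

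[2] R. Kothari, R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. arXiv:2208.07544.

[3] A. Nakayama et al. Explicit quantum surrogates for quantum kernel models. arXiv:2408.03000.

[4] S. Simon et al. Amplified amplitude estimation: exploiting prior knowledge to improve estimates of expectation values. arXiv:2402.14791.

[5] R. King, G. H. Low, R. Babbush, R. D. Somma, N. C. Rubin. Quantum simulation with sum-of-squares spectral amplification. arXiv:2505.01528.

[6] A. Ambainis, A. Gilyén, M. Kokainis. Tight bounds for hybrid quantum-classical query algorithms. arXiv:2610.06803.

[7] D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.* 19, 1991.

[8] A. Nemirovski, C. Roos, T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.* 86, 1999.

[9] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26, 1997.

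[10] S. Aaronson, G. Kuperberg. Quantum versus classical proofs and advice. *Theory Comput.* 3, 2007.

[11] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. arXiv:1708.01079.

[12] R. Dwivedi, L. Mackey. Generalized kernel thinning. *ICLR*, 2022.

[13] M. Charikar, M. Kapralov, E. Waingarten. A quasi-Monte Carlo data structure for smooth kernel evaluations. arXiv:2401.02562.

[14] Z. Eldredge et al. Optimal and secure measurement protocols for quantum sensor networks. *Phys. Rev. A* 97, 2018.

[15] N. Wiebe, M. Roetteler. Quantum arithmetic and numerical analysis using repeat-until-success circuits. *Quantum Inf. Comput.* 16, 2016.

[16] S. Kimmel, G. H. Low, T. Yoder. Robust calibration of a universal single-qubit gate set via robust phase estimation. *Phys. Rev. A* 92, 2015.

[17] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

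# Supplementary Material

## A Estimation toolbox

The first lemma is a standard hybrid bound; compare [6, Theorem 1].

**Lemma A.1 (Stability).** *Fix the advice string. Changing one of the two oracles by at most $\eta$ in operator norm changes the output distribution of the online stage by at most $T\eta$ in total variation.*

*Proof.* Assume $T\eta\le1$. Given the same history, the two final states of a run are within $d\eta$ of each other. Their outcome distributions $p,p'$ therefore have affinity $\sum_y\sqrt{p_yp'_y}\ge1-d^2\eta^2/2$. By induction, the complete transcripts have affinity $a\ge(1-d^2\eta^2/2)^m\ge1-T^2\eta^2/2$. Their total variation distance is at most $\sqrt{1-a^2}\le T\eta$. $\square$

**Proof of Lemma 1.** Theorem 1.1 of [2] states that $\mathcal O(d)$ uses of a circuit generating a real random variable of standard deviation at most $\sigma$ suffice to estimate its mean to error $\sigma/d$, with any fixed confidence. This handles bounded $m$, and averaging handles bounded $d$.

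It therefore suffices to use $\mathcal O(m)$ runs of $\mathcal O(d)$ calls each, with $d$ odd and $\sigma=1$. Split $Y=Y_0+Y_1$, where $Y_1$ keeps the eigenvalues of magnitude greater than $2d$. Let $\mu_0,\mu_1$ be the two means.

*Step 1: The large eigenvalues.* They occur with probability $\sin^2\theta\le1/(4d^2)$, so $\vartheta=d\theta\le\pi/4$. Applying $(d-1)/2$ rounds of amplitude amplification multiplies their amplitudes by $\kappa=\sin\vartheta/\sin(\vartheta/d)\le d$.

A subsequent measurement of $Y_1$ has mean $\kappa^2\mu_1$ and second moment at most $d^2$. It is nonzero with probability $\sin^2\vartheta$. Thus $m$ samples estimate $\kappa^2\mu_1$ to error $\mathcal O(d/\sqrt m)$. They also estimate $\vartheta\in[0,\pi/4]$ to error $\mathcal O(1/\sqrt m)$, since an empirical frequency satisfies $\mathbb E(\sqrt{\hat p}-\sqrt p)^2\le1/m$.

As a function of $\vartheta$, the ratio $d^2/\kappa^2$ is bounded and Lipschitz on $[0,\pi/4]$, uniformly in $d$. Since $|\kappa^2\mu_1|\le d$, dividing by the estimate of $\kappa^2$ gives $\mu_1$ to error $\mathcal O(1/(d\sqrt m))$.

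*Step 2: A sign test for the rest.* Use [2] to find an interval in $[-1,1]$ of length $1/(2d)$ containing $\mu_0$. For $t$ in this interval, put $D=Y_0-t$, $\nu=\mu_0-t$ and $\xi=(1-iD)s$. Then $1\le\|\xi\|^2\le5$. The unitary introduced in [2],

$$F=(2|s\rangle\langle s|-I)(1+iD)(1-iD)^{-1},$$

satisfies $F\xi=\xi+2i\nu s$. Hence

$$\operatorname{Im}\langle\xi|F^d\xi\rangle=2\nu\sum_{k=0}^{d-1}\operatorname{Re}\langle F^{-k}\xi|s\rangle .$$

We have $\operatorname{Re}\langle\xi|s\rangle=1$ and $\|F^{-k}\xi-\xi\|\le2k|\nu|$, so the sum is at least $d/2$.

The operator $(1-iD)/(4d)$ is a known contraction, so one call prepares $\xi/(4d)$ on a flagged branch. After $(d-1)/2$ rounds of amplification, the flag has angle $d\arcsin(\|\xi\|/4d)\in[1/4,\pi\sqrt5/8]$. Measuring it yields exactly $\xi/\|\xi\|$ with constant probability.

On success, perform the Hadamard test for the imaginary part of $F^d$. Otherwise output zero. The result lies in $\{-1,0,1\}$, and its mean has the sign of $\nu$ and magnitude $\Omega(d|\nu|)$.

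*Step 3: Shrinking the interval.* Given an interval of length $\ell$, let $t$ be its midpoint. If $|\nu|\ge\ell/4$, then $\mathcal O((d\ell)^{-2}\log(1/\eta))$ tests find the sign of $\nu$ except with probability $\eta$. Discard the outer quarter of the interval on the side opposite to the reported sign. If $|\nu|<\ell/4$, either choice retains $\mu_0$.

Perform $J=\lceil\log_{4/3}\sqrt m\rceil$ such steps, with $\eta=2^{j-J}/1000$ in step $j$. The final length is at most $1/(2d\sqrt m)$. The number of runs is $\mathcal O\big(\sum_{j\le J}(16/9)^j(J-j+1)\big)=\mathcal O(m)$. $\square$

## B Upper bounds: proofs

### B.1 Every budget

Take an optimal $w$ in (2) with $\delta=1/T$. If $W=0$, output zero, which has error at most $\|\mathcal M\|\le\sqrt{w_0}$. Otherwise, Lemmas 1 and 2 give error $\mathcal O(\sqrt{w_0}+\sqrt W/T)=\mathcal O(\bar\omega(1/T))$. The next lemma completes the proof of Theorem 3(1).

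**Lemma B.1 (Rounding the relaxation).** *With $\delta'=\delta\sqrt{1+\ln N}$, we have $\omega(\delta)\le\bar\omega(\delta)\le\sqrt2\,\omega(\delta')$.*

*Proof.* Evaluating the constraint of (2) on a maximizer for $\omega(\delta)$ gives the first inequality.

Program (2) is strictly feasible. By strong duality there is $\Xi\succeq0$ on $\mathcal K$ with

$$\operatorname{Tr}\Xi\le1,\qquad\langle\phi_i|\Xi|\phi_i\rangle\le\delta^2,\qquad\operatorname{Tr}(\mathcal M^2\Xi)=\bar\omega(\delta)^2 .$$

Let $g$ be a circular complex Gaussian vector with covariance $\Xi$. Then $\mathbb P(|\langle\phi_i|g\rangle|^2>t\delta^2)\le e^{-t}$, so

$$\mathbb E\max_i|\langle\phi_i|g\rangle|^2\le\delta^2\int_0^\infty\min\{1,Ne^{-t}\}\,dt=\delta'^2 .$$

Rescaling $g$ to make it feasible for $\omega(\delta')$ shows that

$$\|\mathcal Mg\|^2\le\omega(\delta')^2\Big(\|g\|^2+\max_i|\langle\phi_i|g\rangle|^2/\delta'^2\Big).$$

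Taking expectations proves the claim. $\square$

### B.2 High precision

We prove Theorem 3(2). Every $v\in\mathcal K$ satisfies $\lambda\|v\|^2\le\sum_i|\langle\phi_i|v\rangle|^2$. For $T\ge\sqrt{N/\lambda}$, the constraint $\|v\|\le1$ is therefore redundant, and $\omega(1/T)=\Lambda/T$. Note also that $\lambda\le N$ and $\|\mathcal M\|\le\Lambda$.

We use two observations. First, a budget $T\ge k^{3/2}$ can be split into $k$ parts, each of budget at least $T/(2k^{3/2})$. If $m\ge k$, divide the runs. Otherwise, divide one run into $k$ segments.

Second, let $u$ be the projection of $\psi$ onto $\mathcal K$, and let $c\in\mathbb C^N$. Prepare index amplitudes $\sqrt{|c_i|/\|c\|_1}$ and apply a Hadamard test to $O^\dagger(S)U(x)$, including the phase of $\bar c_i$ on index $i$. After rescaling, this gives an observable of norm $\|c\|_1$ with mean $\operatorname{Re}\sum_i\bar c_i\langle\phi_i|u\rangle$.

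*Step 1: A coarse estimate.* Split the budget in two, and split the first part into $\mathcal O(N\log2N)$ pieces. Lemma 1 and medians estimate all overlaps $\langle\phi_i|u\rangle$ to error $\operatorname{poly}(N)/T$, with probability $0.99$. Least squares, followed by projection onto the unit ball, gives $\hat u\in\mathcal K$ with

$$\|\hat u\|\le1,\qquad\|\hat u-u\|^2\le\frac{\operatorname{poly}(N)}{\lambda T^2}\le\frac1T .$$

The last inequality holds for a suitable choice of $q$.

*Step 2: A linear correction.* For $v\in\mathcal K$ we have $|\langle\mathcal M\hat u|v\rangle|\le\Lambda\max_i|\langle\phi_i|v\rangle|$. By the Hahn–Banach theorem, $\mathcal M\hat u=\sum_ic_i\phi_i$ for some $c$ with $\|c\|_1\le\Lambda$. The second part of the budget thus estimates $\operatorname{Re}\langle\mathcal M\hat u|u\rangle$ to error $\mathcal O(\Lambda/T)$. Finally,

$$f_\alpha(x)=2\operatorname{Re}\langle\mathcal M\hat u|u\rangle-\langle\hat u|\mathcal M|\hat u\rangle+\langle u-\hat u|\mathcal M|u-\hat u\rangle .$$

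The second term is known from the model, and the third has magnitude at most $\Lambda/T$. $\square$

### B.3 An approximate Gram matrix

Let $\eta\le1/(10T)$, and assume $2^n\ge N$ by adding idle qubits. With $\operatorname{poly}(N,1/\eta)$ offline Hadamard tests, followed by projection onto the Gram matrices of unit vectors, we obtain $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|\le\eta^2$ with probability $0.99$.

Write $\phi_i=V\Gamma^{1/2}|i\rangle$ for an isometry $V$, and set $\hat\phi_i=V\hat\Gamma^{1/2}|i\rangle$. The inequality $\|\hat\Gamma^{1/2}-\Gamma^{1/2}\|\le\|\hat\Gamma-\Gamma\|^{1/2}$ gives $\|\hat\phi_i-\phi_i\|\le\eta$.

On a plane containing these two vectors, the $SU(2)$ rotation taking $\phi_i$ to $\hat\phi_i$ is within $\eta$ of the identity. Hence $(\alpha,\hat\Gamma)$ has a realization within $\eta$ of the true one. Its observable and modulus satisfy

$$\|\hat{\mathcal M}-\mathcal M\|\le\eta\|\alpha\|_1,\qquad\hat\omega(\delta)\le\omega(\delta+\eta)+\eta\|\alpha\|_1 .$$

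Run the algorithm of Appendix B.1 for $(\alpha,\hat\Gamma)$ on the true oracles. By Lemmas A.1 and B.1, its error is $\mathcal O(\sqrt{1+\ln N}\,\omega(1/T)+\eta\|\alpha\|_1)$ with probability at least $0.88$.

## C Gate count: proof of Theorem 6

Write $k_i=|\langle\phi_i|\psi\rangle|^2$. Fix $\zeta=2^{-9}$, and define $g_j(k)=\arctan(\zeta(k/2)^j)$ for $j\ge1$.

**Lemma C.1 (An exact rotation).** *The rotations $e^{\pm ig_j(k_i)Z}$ can be applied exactly to a qubit, using $\mathcal O(j)$ uncontrolled single-input queries and $\mathcal O(jn)$ Clifford and Toffoli gates in expectation, on $\mathcal O(jn)$ work qubits.*

*Proof.* Prepare $j$ copies of $U^\dagger(x_i)U(x)|0\rangle$ and $j+9$ qubits in $|+\rangle$. All these qubits are zero with probability $t=\zeta(k_i/2)^j$. Prepare one more qubit in $|+\rangle$, and coherently set a flag if it is one and the earlier qubits are not all zero. Call this circuit $\mathcal B$. The flag has $\langle Z\rangle=t$.

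Apply $\mathcal B$, then the Clifford gate $(I\pm iZ\otimes Z_{\rm flag})/\sqrt2$, then $\mathcal B^\dagger$. A target state $\chi$ becomes

$$\tfrac1{\sqrt2}(I\pm itZ)\chi\otimes|0\rangle\ \pm\ \tfrac i{\sqrt2}Z\chi\otimes|\!\perp\rangle,\qquad\langle0|\!\perp\rangle=0 .$$

Measure the work qubits. The all-zero outcome has probability $(1+t^2)/2\ge1/2$ and applies $e^{\pm i\arctan(t)Z}$. Every other outcome applies $Z$, which we undo before trying again. $\square$

**Lemma C.2 (Expansion).** *There are reals $c_j$ with $\sum_jj|c_j|\le3/(2\zeta)$ and $k/2=\sum_jc_jg_j(k)$ for all $k\in[0,1]$.*

*Proof.* Consider the Banach space of power series $\sum_{j\ge1}a_jy^j$ with norm $\sum_jj|a_j|$. Define a linear map by $\mathcal Ty^j=\zeta^{-1}\arctan(\zeta y^j)$. Then

$$\|\mathcal Ty^j-y^j\|=\sum_{l=3,5,\dots}jl\cdot\frac{\zeta^{l-1}}l\le\frac j3 .$$

So $\|\mathcal T-I\|\le1/3$ and $\|\mathcal T^{-1}\|\le3/2$. Let $\zeta c_j$ be the coefficients of $\mathcal T^{-1}y$, and evaluate at $y=k/2$. Since $\mathcal T$ is triangular, the $c_j$ can be computed recursively. $\square$

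We use the Gram–Schmidt walk in the following form [11, Theorem 1.3]. Given real vectors $v_i$ of norm at most one and $y^0\in[-1,1]^N$, it samples $y\in\{\pm1\}^N$ in polynomial time such that $\Delta=\sum_i(y_i-y_i^0)v_i$ obeys $\mathbb Ee^{\langle\theta,\Delta\rangle}\le e^{20\|\theta\|^2}$ for all $\theta$. In particular, $\Delta$ has mean zero and covariance at most $40I$.

**Lemma C.3 (Correlated rounding).** *Given $j$, $\beta\in\mathbb R^N$ and the approximate kernel matrix, one can sample $z\in\mathbb Z^N$ in polynomial time so that $\mathbb Ez=\beta$, $\mathbb E|z_i|=|\beta_i|$ and, for every $\psi$,*

$$\operatorname{Var}\Big(\sum_iz_ig_j(k_i)\Big)\le120\,j\,\zeta^24^{-j}.$$

*Proof.* For odd $l\geq1$, put $a_l=(\zeta2^{-j})^l/l$, and let $a=\sum_la_l\le2\zeta2^{-j}$. In a direct sum of spaces of Hermitian matrices with the Hilbert–Schmidt inner product, define

$$r_i=\bigoplus_{l\text{ odd}}\sqrt{a_l/a}\;P_i^{\otimes jl},\qquad h=\bigoplus_{l\text{ odd}}(-1)^{(l-1)/2}\sqrt{a_la}\;|\psi\rangle\langle\psi|^{\otimes jl}.$$

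Then $\|h\|=a$ and $\langle h,r_i\rangle=g_j(k_i)$. The Gram matrix of the $r_i$ is $\kappa(K)$, where $\kappa(t)=\operatorname{artanh}(\zeta2^{-j}t^j)/a$ is applied entrywise. By Cauchy–Schwarz, the vector $g=(g_j(k_i))_i$ satisfies $gg^{\mathsf T}\preceq a^2\kappa(K)$.

We may take the approximation $\hat K$ to be symmetric with entries in $[0,1]$. On this interval $\kappa\le1$ and $0\le\kappa'\le2j$, so $\|\kappa(\hat K)-\kappa(K)\|\le j$. The known matrix $Q=\kappa(\hat K)+2jI$ therefore has diagonal at most $3j$ and satisfies $Q\succeq\kappa(K)+jI$. It follows that $g^{\mathsf T}Q^{-1}g\le a^2$.

Run the walk on the columns of $(Q/3j)^{1/2}$, starting at $y_i^0=2(\beta_i-\lfloor\beta_i\rfloor)-1$. Set $z_i=\lfloor\beta_i\rfloor+(1+y_i)/2$. Then $\Delta=2(Q/3j)^{1/2}(z-\beta)$, so $\mathbb Ez=\beta$ and $\operatorname{Cov}(z)\preceq30jQ^{-1}$. The variance in the statement is thus at most $30ja^2$. The two possible values of $z_i$ never have opposite signs, so $\mathbb E|z_i|=|\beta_i|$. $\square$

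**Proof of Theorem 6.** *Step 1: Accumulating a phase.* Fix $\tau\ge1/\|\alpha\|_1$ and put $J=\lceil\log_2(150\tau\|\alpha\|_1)\rceil$. Independently for each $j\le J$, use Lemma C.3 to round $(\tau c_j\alpha_i)_i$ to integers $(z_{ij})_i$.

Starting from $|+\rangle$, apply the rotation of Lemma C.1 exactly $|z_{ij}|$ times for each pair $(i,j)$, with the appropriate sign. This produces $(|0\rangle+e^{i\Phi}|1\rangle)/\sqrt2$, where

$$\Phi=2\sum_{j\le J}\sum_iz_{ij}g_j(k_i).$$

The expected number of queries is $\mathcal O(\tau\|\alpha\|_1\sum_jj|c_j|)=\mathcal O(\tau\|\alpha\|_1)$. Lemmas C.2 and C.3 give

$$|\mathbb E\Phi-\tau f_\alpha(x)|\le3\tau\|\alpha\|_12^{-J}\le\tfrac1{50},\qquad\operatorname{Var}\Phi\le480\zeta^2\sum_jj4^{-j}<(15\zeta)^2 .$$

Hence $|\mathbb Ee^{i\Phi}-e^{i\tau f_\alpha(x)}|\le1/20$.

*Step 2: Reading it out.* Let $L=\lceil\log_2(\|\alpha\|_1/\varepsilon)\rceil$ and $\tau_l=2^l/\|\alpha\|_1$ for $0\le l\le L$. At level $l$, prepare $\mathcal O(L-l+1)$ such qubits with independent roundings, and measure half in each of the Pauli $X$ and $Y$ bases.

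By Hoeffding's inequality, this estimates $\mathbb Ee^{i\Phi}$ within $1/4$, except with probability $2^{l-L}/100$. It therefore determines $\tau_lf_\alpha(x)$ modulo $2\pi$ within $\arcsin(0.3)<1/2$.

At level zero, $|\tau_0f_\alpha(x)|\le1$ fixes the multiple of $2\pi$. At each later level, twice the preceding estimate is within $1$ of $\tau_lf_\alpha(x)$ and fixes it again. The final error is at most $1/(2\tau_L)\le\varepsilon$, with probability at least $0.98$.

*Step 3: Cost.* The expected query count is $\mathcal O(\sum_l(L-l+1)2^l)=\mathcal O(\|\alpha\|_1/\varepsilon)$. Stopping at twenty times this bound loses at most $0.05$ in success probability, by Markov's inequality. There are $\mathcal O(n)$ other gates per query, plus $\mathcal O(L^2+1)$ for preparation and readout. The work register has $\mathcal O(nJ)$ qubits. $\square$

## D Matching lower bound: statements and proofs

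For a unit vector $\chi\perp|0\rangle$, define the reflection

$$R_\chi=I-(|0\rangle-|\chi\rangle)(\langle0|-\langle\chi|).$$

It satisfies $R_\chi|0\rangle=\chi$. Projectors onto unit vectors $p,p'$ differ by at most $\|p-p'\|$ in norm, so

$$\|R_\chi-R_{\chi'}\|\le\sqrt2\,\|\chi-\chi'\|. \tag{3}$$

Choose states $\phi_i\perp|0\rangle$ with Gram matrix $\Gamma$. We call $U(x_i)=R_{\phi_i}$ the *base realization*.

**Proof of Theorem 3(3).** *Step 1: Tilted realizations.* Let $v^\star$ attain $\omega(1/T)$, and set $v=v^\star/24$. Let $\mathcal E$ be the real span of $D=2^n-N-1$ orthonormal vectors orthogonal to $\mathcal K$ and $|0\rangle$. For a unit vector $e\in\mathcal E$, define on $\mathcal K$

$$F=(I-|v\rangle\langle v|)^{1/2},\qquad V_e=F+|e\rangle\langle v| .$$

Since $V_e^\dagger V_e=I$, the unitaries $R_{V_e\phi_i}$ realize the same model. Moreover,

$$\|V_e\phi_i-\phi_i\|^2=2\Big(1-\sqrt{1-\|v\|^2}\Big)\frac{|\langle v|\phi_i\rangle|^2}{\|v\|^2}\le2|\langle v|\phi_i\rangle|^2\le\frac2{(24T)^2}.$$

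By (3), the tilted training-set oracle is within $1/(12T)$ of the base oracle.

*Step 2: Two test states.* Put $u=F\mathcal Mv/\|F\mathcal Mv\|$ and $\psi_e=(u+e)/\sqrt2$. We have $V_e^\dagger\psi_{\pm e}=(Fu\pm v)/\sqrt2$. In the realization indexed by $e$, the predictions on $\psi_{\pm e}$ are therefore

$$f_\pm=\tfrac12\langle Fu\pm v|\mathcal M|Fu\pm v\rangle .$$

These two numbers do not depend on $e$, and

$$f_+-f_-=2\|F\mathcal Mv\|\ge\frac{2\sqrt{1-24^{-2}}}{24}\,\omega(1/T)\ge\frac2{25}\,\omega(1/T).$$

Say that a scheme *accepts* if its output exceeds $(f_++f_-)/2$.

*Step 3: A direction that defeats all advice.* For $a\in\{0,1\}^b$, let $p_a(e)$ be the acceptance probability of the online stage with advice $a$, the base training-set oracle, and $U(x)=R_{\psi_e}$. By (3) and Lemma A.1, $p_a$ is $T$-Lipschitz. The function $h_a(e)=p_a(e)-p_a(-e)$ is then $2T$-Lipschitz. It is odd, so it has median zero.

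Lévy's inequality [17] states that an $\ell$-Lipschitz function on the unit sphere of $\mathbb R^D$ exceeds its median by $t$ with probability at most $2e^{-cDt^2/\ell^2}$, for a universal $c>0$. We have $D\ge C(b+1)T^2-1$. For large enough $C$, a union bound gives a single $e$ with $h_a(e)\le1/12$ for all $2^b$ strings $a$.

*Step 4: Conclusion.* Run the scheme on the tilted realization for this $e$. For every advice string, Step 1, Lemma A.1 and Step 3 show that the acceptance probability on $\psi_e$ exceeds that on $\psi_{-e}$ by at most

$$\tfrac1{12}+\tfrac1{12}+\tfrac1{12}=\tfrac14 .$$

The advice has the same distribution in both cases, so the bound also holds after averaging over it. A scheme with error less than $\omega(1/T)/25$ would have a gap of at least $1/3$, a contradiction. $\square$

**Proposition D.1 (The logarithm is necessary).** *There are models with $N\to\infty$, and budgets with $m=1$ and $b=0$, for which $\varepsilon^\star=\Omega(\sqrt{\log N})\cdot\omega(1/T)$.*

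*Proof.* Take an orthonormal basis $e_1,\dots,e_r$ of $\mathcal K$ with coefficients one. Add a $1/2$-net of the unit sphere of $\mathcal K$ with coefficients zero, so that $N\le r+5^{2r}$. Then $\mathcal M$ projects onto $\mathcal K$. Every $v\in\mathcal K$ has overlap at least $\|v\|/2$ with some training state, so $\omega(\delta)\le2\delta$.

Fix a test state $e$ orthogonal to $\mathcal K$ and $|0\rangle$. Its prediction is zero in the base realization. It is one in realization $j$, obtained from the isometry that replaces $e_j$ by $e$. By (3), the two training-set oracles differ on index $i$ by at most $2|\langle e_j|\phi_i\rangle|$.

Let $\pi_{t,i}$ be the weight on index $i$ in training-set query $t$ of the base execution. By the hybrid argument, the final states differ by at most

$$2\sum_{t\le T}\Big(\sum_i\pi_{t,i}|\langle e_j|\phi_i\rangle|^2\Big)^{1/2}.$$

By concavity, the average of this bound over $j$ is at most $2T/\sqrt r$. For $T=\lfloor\sqrt r/7\rfloor$, some realization $j$ is thus distinguished from the base realization with advantage less than $1/3$. Hence $\varepsilon^\star\ge1/2\ge(T/4)\,\omega(1/T)$, and $T=\Omega(\sqrt{\log N})$. $\square$
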